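# Cardinality Sparsity: One Multiplication per Entry, and Where That Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Many large matrices contain only a few distinct values. Mohaddes and Lederer call this cardinality sparsity and use it to save multiplications: with $k$ values per row of the first factor, each entry of a product costs $k$ multiplications, however long the inner dimension is. In this paper, we ask what the product costs when both factors are sparse along the inner dimension. A single entry can still require $k$ multiplications. Nevertheless, we show that all entries of an $n\times n$ product together require only $(1+o(1))n^2$ multiplications if $k\le n^{0.138}$, which is optimal for every arrangement of the values. We also show that this effect ends: some arrangements require $\Omega(\min\{(kn)^{3/2},kn^2\})$ multiplications. Hence, the worst-case cost per entry is unbounded beyond $k=n^{1/3}$, and the original method is optimal up to a constant for $k\ge n$. The lower bound follows from a general theorem on the rank of tensors with prescribed support.

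## 1 Introduction

Data matrices and network weights are often categorical or quantized. Their entries then repeat, and one would like to avoid paying for the repetitions in matrix products.

Mohaddes & Lederer (2025) formalize this idea as *cardinality sparsity*. They fix the positions of the repeated values and count the multiplications needed for $\boldsymbol W\boldsymbol V$, where $\boldsymbol W\in\mathbb R^{M\times P}$ and $\boldsymbol V\in\mathbb R^{P\times N}$. Their method for large $P$ (Section 3.1.1 there) first adds up the entries of $\boldsymbol V$ that meet the same value of $\boldsymbol W$. With $k$ values per row of $\boldsymbol W$, this takes $kMN$ multiplications.

However, that method uses the sparsity of only one factor. Suppose that every column of $\boldsymbol V$ also has $k$ values, as happens when each neuron and each sample has its own codebook. Does the second assumption save anything?

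Let us make the question concrete. Every entry of the product now has the form
$$(\boldsymbol W\boldsymbol V)_{ij}=\boldsymbol x_i^\top\boldsymbol K^{ij}\boldsymbol y_j, \tag{1}$$
where $\boldsymbol x_i,\boldsymbol y_j\in\mathbb R^k$ list the values and $\boldsymbol K^{ij}$ is a known table of counts. If all tables were equal, this would be a dense product with inner dimension $k$. Such thin products cost $n^{2+o(1)}$ multiplications for $M=N=n$ (Brockett & Dobkin, 1976; Coppersmith, 1982; see also arXiv:2612.07975), currently up to $k=\sqrt n$ (see Alman et al., 2027, Equation (1.1)). But in (1), every entry has its own table, and no common change of basis removes them all.

Our three main contributions are:

- We evaluate the forms (1), for arbitrary tables, with $1+o(1)$ multiplications each when $k\le n^{0.138}$. For very unbalanced shapes, the exponent approaches $1/3$ relative to the shorter side.
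- We prove a worst-case lower bound of order $\min\{(kn)^{3/2},kn^2\}$. At $k=n$, the cost is therefore $\Theta(n^3)$, although the dense product of the same size costs at most $n^{9/4+o(1)}$.
- We bound the rank of generic tensors with a prescribed support from below. The bound can exceed every side length of the tensor by a polynomial factor.

The algorithm builds on three lines of research: aggregating several products and correcting afterward (Hopcroft & Kerr, 1971; Pan, 1978), induced matchings from codes (Alon et al., 2012), and the sphere construction of Behrend (1946). The lower bound combines Terracini's classical tangent-space argument with the scaling method for design matrices (Barak et al., 2011; Dvir et al., 2018).

The closest earlier work is the algorithm of Bringmann & Gorbachev (2026) for 3-wise matrix products, which follows recent hyperclique algorithms such as Alman et al. (2026). Their paper does not discuss cardinality sparsity. However, with pairs of labels as the inner index, their algorithm evaluates (1) with $n^{2+o(1)}$ multiplications for $k\le n^{1/30}$, a range that could be retuned. We therefore regard a bound of that form as implicit in their work. Our buckets are a version of their shy hash functions, and we count correction terms as they do. In place of their calls to fast matrix multiplication, we use polynomial multiplication, which gives the leading constant $1$ and the stated range. We know of no earlier lower bound that separates (1) from the dense product.

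Section 2 fixes the model, Section 3 states the main results, and Section 4 gives consequences for machine learning. Appendix A contains the algorithm and the technical results, and Appendix B contains the proofs.

## 2 Cardinality Sparsity Along the Inner Dimension

We write $[k]:=\{1,\dots,k\}$. In the terminology of Mohaddes & Lederer (2025), a tensor is $(v,k)$-sparse if each mode-$v$ fiber has at most $k$ distinct values. We consider a $(2,k)$-sparse $\boldsymbol W$ and a $(1,k)$-sparse $\boldsymbol V$, that is,
$$W_{ip}=x_{i,I_{ip}},\qquad V_{pj}=y_{j,J_{pj}}.$$
We call $\boldsymbol x_i,\boldsymbol y_j\in\mathbb R^k$ the *dictionaries* and $\boldsymbol I\in[k]^{M\times P}$, $\boldsymbol J\in[k]^{P\times N}$ the *encodings*. Equation (1) holds with the *count tables*
$$K^{ij}_{ab}:=\#\{p\in[P]: I_{ip}=a,\ J_{pj}=b\}.$$
The encodings are known in advance, and the dictionary entries are the variable inputs.

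**Definition 1 (Multiplication cost).** Let $\mathbb K=(\boldsymbol K^{ij})_{i\in[M],j\in[N]}$ be any family of real $k\times k$ matrices. A *product* is a linear form in the $x_{i,a}$ times a linear form in the $y_{j,b}$. We denote by $\operatorname{mult}[\mathbb K]$ the smallest number of products whose linear span contains all forms $\boldsymbol x_i^\top\boldsymbol K^{ij}\boldsymbol y_j$.

In other words, $\operatorname{mult}[\mathbb K]$ is the real rank of the tensor $\sum_{i,j,a,b}K^{ij}_{ab}\,x_{i,a}\otimes y_{j,b}\otimes z_{ij}$. Additions and multiplications by fixed constants are not counted.

**Proposition 1 (Elementary bounds).** *For all encodings, $MN\le\operatorname{mult}[\mathbb K]\le kMN$. If $\boldsymbol V$ is instead unrestricted, or has two values in each row, then some encodings require $(k-1)MN$ products.*

Thus, a substantial saving needs an assumption such as ours on the columns of $\boldsymbol V$. It also needs sharing between entries, because a single form costs $\operatorname{rank}\boldsymbol K^{ij}$ products. The next example, in the spirit of Hopcroft & Kerr (1971), shows how sharing can work.

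**Example 1 (Three products for two entries).** Let $k=2$ and $M=N=n$. First compute the $4n$ products $x_{i,a}y_{i,b}$. For $i<j$, set $\boldsymbol u:=(\boldsymbol K^{ij})^\top\boldsymbol x_i$, $\boldsymbol v:=\boldsymbol y_j$, $\boldsymbol u':=(\boldsymbol K^{ji})^\top\boldsymbol x_j$, and $\boldsymbol v':=\boldsymbol y_i$, and compute
$$m_1:=(u_1+u_1')(v_1+v_1'),\quad m_2:=(u_2+u_1')(v_2-v_1'),\quad m_3:=(u_1+u_2')(v_2'-v_1).$$
The cross terms $u_av_b'$ and $u_a'v_b$ are combinations of the first $4n$ products. Up to these terms, $m_1+m_2$ is entry $(i,j)$ and $m_1+m_3$ is entry $(j,i)$. The cost per entry drops from $2$ to $3/2+o(1)$.

## 3 Cardinality Sparsity in Reducing Multiplications

### 3.1 One Multiplication per Entry

For a prime $t$, define
$$\kappa_t:=\frac13\log_2\frac{2t}{t+1}.$$
Then $\kappa_2=0.1383\ldots$, $\kappa_3=0.1949\ldots$, and $\kappa_t\to1/3$ as $t\to\infty$.

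**Theorem 1 (Upper bound for arbitrary tables).** *Fix a prime $t$ and $\kappa>0$. Let $M\ge n$, $N\ge n^{t-1}$, and $k\le n^\kappa$, and let $\mathbb K$ be any family of real $k\times k$ matrices.*

1. *If $\kappa<\kappa_t$, there are $C,\eta>0$, depending only on $t$ and $\kappa$, such that*
$$\operatorname{mult}[\mathbb K]\le(1+Cn^{-\eta})\,MN.$$
2. *If $\kappa_t\le\kappa<3\kappa_t$, then for every $\varepsilon>0$, there is a $C$, depending only on $t$, $\kappa$, and $\varepsilon$, such that*
$$\operatorname{mult}[\mathbb K]\le C\,n^{\frac32(\kappa-\kappa_t)+\varepsilon}\,MN.$$

By Proposition 1, the first bound is asymptotically optimal for every pair of encodings. For square outputs and $k=n^\kappa$, the theorem improves polynomially on $kMN$ whenever $0<\kappa\le0.415$.

For count tables, the first bound hides no multiplications in the constants. The only non-integer coefficients come from one interpolation formula and have a common denominator. We can divide the $kM=o(MN)$ entries $x_{i,a}$ by this denominator at the start and obtain all integer multiples by additions and subtractions. We do not claim to reduce the number of additions for a single product.

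### 3.2 A General Lower Bound

The family $\mathbb K$ has $k^2n^2$ parameters when $M=N=n$. For $k\le n$, this is fewer than the linear forms of $n^2$ products have, so counting parameters gives no obstruction to extending Theorem 1. There is an obstruction nonetheless.

**Theorem 2 (Lower bound for cardinality sparsity).** *For all $M,N\ge1$ and $k\ge2$, there are an inner dimension $P$ and encodings with*
$$\operatorname{mult}[\mathbb K]\ \ge\ \frac{(k-1)MN}{24}\,\min\left\{1,\sqrt{\frac{k-1}{\max\{M,N\}}}\right\}.$$

This is a special case of a statement about tensors. Recall that a slice fixes one index of a third-order tensor and a fiber fixes two.

**Theorem 3 (Rank on a prescribed support).** *Let $\Omega\subset[m_1]\times[m_2]\times[m_3]$ be nonempty, and set $m:=\min\{m_1,m_2,m_3\}$. Assume that parallel slices contain equally many elements of $\Omega$ and that every fiber contains at most $\Delta$. Then, outside a proper algebraic subset, the complex tensors supported in $\Omega$ have rank at least*
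$$\frac1{24}\min\left\{\frac{|\Omega|}{\Delta},\ \sqrt{|\Omega|\,m}\right\}.$$

For example, a generic $m\times m\times m$ tensor supported on a Latin square has rank at least $m^{3/2}/24$. Counting its $m^2$ parameters gives only a linear bound.

**Corollary 1 (Square outputs).** *Let $M=N=n\to\infty$. The worst-case number of multiplications per entry is $1+o(1)$ if $k\le n^{0.138}$, tends to infinity if $k/n^{1/3}\to\infty$, and is $\Theta(k)$ if $k\ge n$.*

Two questions remain open. First, we locate the exponent of the transition only within $[\kappa_2,1/3]$. Second, our proof gives no polynomial bound on the inner dimension $P$ of the hard encodings. Theorem 2 thus limits guarantees that are uniform in $P$, such as $kMN$ and those of Theorem 1.

## 4 Cardinality Sparsity in Deep Learning and Tensor Regression

Theorem 1 allows arbitrary tables, so it covers more than matrix products. For example, polynomial activations come at no additional cost to first order.

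**Corollary 2 (Layers with polynomial activations).** *Let $\mathfrak f$ be a fixed polynomial of degree $D\ge1$, applied entrywise. If $M,N\ge n$ and $\binom{k+D}{D}\le n^{0.138}$, then $\mathfrak f[\boldsymbol W\boldsymbol V]$ can be computed with $(1+o(1))MN$ multiplications of non-constant quantities.*

Tensor regression uses contracted products $\langle\mathbb X,\mathbb B\rangle_1$. If both tensors have at most $k$ values per fiber along the contracted mode, reshaping gives the setting of Section 2. Both bounds then apply, with $M$ and $N$ the numbers of such fibers.

Finally, when many products share their encodings and are given together, the additions can be amortized as well.

**Corollary 3 (Repeated products).** *For every $\varepsilon>0$, there is an integer $r$ with the following property. For $M=N=n$, $k\le n^{0.138}$, and any fixed encodings, an arithmetic circuit computes $\boldsymbol W\boldsymbol V$ for $(2n^2)^r$ choices of the dictionaries with $O(n^{2+\varepsilon})$ operations per choice, additions included.*

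## A Appendix

### A.1 Algorithm

**Algorithm 1 (Multiplication with two sparse factors).** Split the output into tiles of the shape in Lemma 1. In each tile:

1. Compute $x_{i,a}y_{j,b}$ for all $(i,j)\in\Gamma$ and $a,b\in[k]$.
2. Form the vectors $\boldsymbol u_{ij}:=(\boldsymbol K^{ij})^\top\boldsymbol x_i$, so that entry $(i,j)$ is $\boldsymbol u_{ij}^\top\boldsymbol y_j$.
3. Split each bucket into batches, and evaluate the inner products of each batch by Lemma 3, taking the cross terms from Step 1.
4. Read off the entries outside the buckets from Step 1.

### A.2 Technical Results

#### Buckets

We first group the entries so that all cross terms fall into one small set. For $t=2$, the grouping is the coordinate swapping of Alon et al. (2012).

**Lemma 1 (Buckets with few cross pairs).** *Let $t$ be prime and $d,\ell\ge1$. Set $\mathcal I:=\{0,1\}^d$ and $\mathcal J:=\{0,1\}^{(t-1)d}$. There are a set $\Gamma\subset\mathcal I\times\mathcal J$ and disjoint subsets of $\mathcal I\times\mathcal J$, called buckets, such that:*

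1. *$|\Gamma|\le t^\ell\,2^{-3\kappa_td}\,|\mathcal I||\mathcal J|$;*
2. *each bucket has $t^\ell$ elements, and every pair outside the buckets lies in $\Gamma$;*
3. *if $(i,j)$ and $(i',j')$ are different elements of one bucket, then $(i',j)\in\Gamma$.*

#### Exponents

Next, we pack many inner products into one polynomial product, in such a way that almost every coefficient is useful.

**Lemma 2 (Isolated exponents).** *For every $\varepsilon\in(0,1)$, there are an integer $Q\ge2$ and a constant $c>0$ such that the following holds for all large powers $B$ of $Q$. There is a set $\mathcal T\subset\{0,\dots,B-1\}$ with $|\mathcal T|\ge(1-B^{-c})B$, and for each $\gamma\in\mathcal T$, there is a set $\mathcal E_\gamma\subset\{0,\dots,\gamma\}$ with $|\mathcal E_\gamma|\ge B^{1-\varepsilon}$, such that*
$$\gamma+e-e'\in\{0,\dots,B-1\}\setminus\mathcal T\qquad\text{for all distinct }e,e'\in\mathcal E_\gamma.$$

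**Lemma 3 (Inner products up to cross terms).** *In the setting of Lemma 2, consider at most $|\mathcal T|$ pairs of vectors $(\boldsymbol u_s,\boldsymbol v_s)$ of length at most $B^{1-\varepsilon}$. Let the entries of the $\boldsymbol u_s$ be linear forms in $x$ and those of the $\boldsymbol v_s$ linear forms in $y$. Then all $\boldsymbol u_s^\top\boldsymbol v_s$ lie in the span of $B$ products and the cross terms $u_{s,a}v_{s',b}$ with $s\ne s'$.*

#### Scaling

The lower bound uses a change of metric. Let $E_1,E_2,E_3$ be finite-dimensional complex Hilbert spaces. We write $\operatorname{tr}_w$ for the partial trace over $E_w$ and $\preceq$ for the semidefinite order. The letters $u,v,w$ denote the indices $1,2,3$ in any order.

**Lemma 4 (Bounded partial traces).** *Let $\mathcal A_v\subset E_u\otimes E_w$, $v\in\{1,2,3\}$, be subspaces of dimension at most $R$, and let $\theta_1,\theta_2,\theta_3>0$. There are Hermitian operators $0\preceq G_v\preceq\mathrm{Id}$ on $E_v$ with*
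$$\operatorname{tr}(\mathrm{Id}-G_v)\le 2R/\theta_v$$
*such that the orthogonal projections $\Pi_v$ onto $(G_u^{1/2}\otimes G_w^{1/2})\mathcal A_v$ satisfy*
$$\operatorname{tr}_w\Pi_v\preceq\theta_u\,\mathrm{Id}\quad\text{on }E_u.$$

## B Appendix: Proofs

### Proof of Proposition 1

The entries of each count table sum to $P\ge1$. Hence, the $MN$ forms are nonzero, and they involve disjoint sets of monomials. They are therefore linearly independent, which gives the lower bound. Evaluating each $\boldsymbol u_{ij}^\top\boldsymbol y_j$ directly gives the upper bound.

For the last claim, use inner indices $p=(i,a,j)\in[M]\times[k-1]\times[N]$. Put $W_{ip}:=x_{i,a}$ and $V_{pj}:=y_p$, and set the other entries of column $p$ of $\boldsymbol W$ and row $p$ of $\boldsymbol V$ to zero. Fixing a dictionary entry to zero cannot increase the cost. Entry $(i,j)$ of the product is $\sum_ax_{i,a}y_{(i,a,j)}$. Comparing coefficients of $x_{i,a}$ shows that the right-hand linear forms of the products span all $(k-1)MN$ variables $y_p$. ∎

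### Proof of Lemma 1

Identify a pair $(i,j)$ with an array of bits $z=(z_{p,a})$, where $p\in[d]$ and $a\in\mathbb F_t$, through
$$i=\operatorname{row}(z):=(z_{p,0})_p,\qquad j=\operatorname{col}(z):=(z_{p,a})_{p,\,a\ne0}.$$

Let $\operatorname{wt}$ denote the number of nonzero coordinates. For a uniformly random $H\in\mathbb F_t^{d\times\ell}$ and a fixed $w\in\mathbb F_t^\ell\setminus\{0\}$, the vector $Hw$ is uniform. Thus,
$$\mathbb E\,2^{-\operatorname{wt}(Hw)}=\Bigl(\frac1t+\frac{t-1}{2t}\Bigr)^d=2^{-3\kappa_td}.$$
We can therefore fix an $H$ with $\sum_{w\ne0}2^{-\operatorname{wt}(Hw)}\le t^\ell2^{-3\kappa_td}$.

Let $\mathbb F_t^\ell$ act on the arrays by $(w\cdot z)_{p,a}:=z_{p,\,a+(Hw)_p}$. The buckets are the orbits with trivial stabilizer, and
$$\Gamma:=\{(\operatorname{row}(w\cdot z),\operatorname{col}(z)):\ z\text{ an array},\ w\ne0\}.$$
Property 3 holds by definition. If $w\cdot z=z$ for some $w\ne0$, then $z\in\Gamma$, which gives Property 2.

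For Property 1, fix $w\ne0$ and $\operatorname{col}(z)$. Whenever $(Hw)_p\ne0$, the $p$th bit of $\operatorname{row}(w\cdot z)$ is a prescribed bit of $\operatorname{col}(z)$. Hence, $w$ contributes at most $2^{-\operatorname{wt}(Hw)}|\mathcal I||\mathcal J|$ pairs to $\Gamma$. Summing over $w$ completes the proof. ∎

### Proof of Lemma 2

Choose an integer $g\ge5/\varepsilon$, and set $\delta:=1/g$. Choose an integer $h$ with $h^\delta\ge4g$, and set $Q:=gh$ and $B:=Q^L$. We identify the integers below $B$ with their digit vectors in $\{0,\dots,Q-1\}^L$. Norms and inner products refer to these vectors.

Call a position $p$ *interior* for $\gamma$ if $h\le\gamma_p<Q-h$. For uniform $\gamma$, this has probability $1-2\delta$. Let $\mu$ be the mean of $\|\gamma\|^2$. Let $\mathcal T$ consist of all $\gamma$ that have at least $(1-3\delta)L$ interior positions and satisfy $\bigl|\|\gamma\|^2-\mu\bigr|<\delta L/2$. By Hoeffding's inequality, the complement of $\mathcal T$ has density at most
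$$e^{-2\delta^2L}+2e^{-\delta^2L/(2Q^4)}\le B^{-c}$$
for some $c>0$ and all large $L$.

Fix $\gamma\in\mathcal T$. At least $h^{(1-3\delta)L}$ vectors $e\in\{0,\dots,h-1\}^L$ vanish outside the interior positions, and they satisfy $e\le\gamma$ digit by digit. The inner product $\langle\gamma,e\rangle$ takes at most $LQ^2$ values, and we keep the vectors with the most frequent value.

From these, greedily select a set $\mathcal E_\gamma$ with pairwise Hamming distances at least $\delta L$. Each selection excludes at most $2^Lh^{\delta L}$ vectors. Since $h^{1-4\delta}\ge4g\,h^{1-5\delta}\ge4Q^{1-\varepsilon}$, we obtain for large $L$
$$|\mathcal E_\gamma|\ge\frac{h^{(1-4\delta)L}}{2^LLQ^2}\ge\frac{2^L}{LQ^2}\,B^{1-\varepsilon}\ge B^{1-\varepsilon}.$$

Let $e,e'\in\mathcal E_\gamma$ be distinct. Only interior digits change in $\gamma+e-e'$, so no carries occur and the result lies in $\{0,\dots,B-1\}$. Because $\langle\gamma,e-e'\rangle=0$,
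$$\|\gamma+e-e'\|^2=\|\gamma\|^2+\|e-e'\|^2\ge\|\gamma\|^2+\delta L>\mu+\delta L/2.$$
Hence, $\gamma+e-e'\notin\mathcal T$. ∎

### Proof of Lemma 3

Assign distinct $\gamma_s\in\mathcal T$ to the pairs and distinct $e_{s,a}\in\mathcal E_{\gamma_s}$ to the coordinates of pair $s$. Define
$$f_s(\tau):=\sum_au_{s,a}\tau^{e_{s,a}},\qquad g_s(\tau):=\sum_bv_{s,b}\tau^{\gamma_s-e_{s,b}},\qquad F:=\sum_sf_sg_s.$$
The term $u_{s,a}v_{s,b}$ has exponent $\gamma_s+e_{s,a}-e_{s,b}$ in $F$. This exponent equals $\gamma_s$ if $a=b$, and it lies in $\{0,\dots,B-1\}\setminus\mathcal T$ otherwise. Thus, $\deg F<B$, and the coefficient of $\tau^{\gamma_s}$ in $F$ is exactly $\boldsymbol u_s^\top\boldsymbol v_s$.

By interpolation, this coefficient is a rational combination of $F(1),\dots,F(B)$. Finally,
$$F(\tau)=\Bigl(\sum_sf_s(\tau)\Bigr)\Bigl(\sum_sg_s(\tau)\Bigr)-\sum_{s\ne s'}f_s(\tau)g_{s'}(\tau),$$
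so each of these values is one product minus cross terms. ∎

### Proof of Theorem 1

We can assume that $n$ is large, because the bound $kMN$ covers the remaining cases. Let $\varepsilon\in(0,1)$ and $d:=\lfloor(1-\varepsilon)\log_2n\rfloor$. Pad the output with zero forms, and split it into tiles of size $2^d\times2^{(t-1)d}$. Padding increases the number of entries by a factor of at most $(1+n^{-\varepsilon})^2$.

Take $B$ and $\mathcal T$ from Lemma 2, set $k_0:=\lfloor B^{1-\varepsilon}\rfloor$, and run Algorithm 1. Step 1 uses $k^2|\Gamma|$ products per tile and yields all entries outside the buckets.

A tile has at most $|\mathcal I||\mathcal J|/t^\ell$ buckets. Split each into $\lceil t^\ell/|\mathcal T|\rceil$ batches of at most $|\mathcal T|$ entries, and split the inner products into $\lceil k/k_0\rceil$ pieces of length at most $k_0$. Lemma 3 handles each batch and piece with $B$ products. Its cross terms are combinations of monomials $x_{i',a}y_{j,b}$, where $(i,j)\ne(i',j')$ lie in one bucket. By Property 3 of Lemma 1, Step 1 has computed these monomials. Altogether,
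$$\frac{\operatorname{mult}[\mathbb K]}{MN}\le(1+n^{-\varepsilon})^2\left(\Bigl\lceil\frac k{k_0}\Bigr\rceil\Bigl(\frac1{1-B^{-c}}+\frac B{t^\ell}\Bigr)+k^2t^\ell2^{-3\kappa_td}\right). \tag{2}$$

*Part 1.* Let $B$ be the least power of $Q$ with $B^{1-\varepsilon}\ge n^\kappa$, and let $t^\ell$ be the least power of $t$ with $t^\ell\ge Bn^\varepsilon$. Then $k\le k_0$, and the first summand in (2) is $1+O(n^{-c\kappa}+n^{-\varepsilon})$. The second summand is
$$O\bigl(n^{2\kappa+\kappa/(1-\varepsilon)+\varepsilon-3\kappa_t(1-\varepsilon)}\bigr).$$
Its exponent tends to $3(\kappa-\kappa_t)<0$ as $\varepsilon\to0$, so a small fixed $\varepsilon$ proves the claim.

*Part 2.* Set $r:=(3\kappa_t-\kappa)/2\in(0,\kappa]$, and choose both $B$ and $t^\ell$ of order $n^r$. The two summands in (2) are $O(n^{\kappa-r+\varepsilon r})$ and $O(n^{2\kappa+r-3\kappa_t+3\varepsilon\kappa_t})$. We have
$$\kappa-r=2\kappa+r-3\kappa_t=\tfrac32(\kappa-\kappa_t).$$
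The claim follows because $r<1$ and $3\kappa_t<1$. ∎

### Proof of Lemma 4

Let $A_v$ be a matrix whose $R$ columns span $\mathcal A_v$. For $\delta>0$, minimize
$$\sum_{v=1}^3\log\det\bigl(A_v^*(G_u\otimes G_w)A_v+\delta\,\mathrm{Id}\bigr)+\sum_{v=1}^3\theta_v\bigl(\operatorname{tr}G_v-\log\det G_v\bigr)$$
over positive definite $G_1,G_2,G_3$. The first sum is at least $3R\log\delta$. The second sum tends to infinity when any eigenvalue tends to zero or infinity. Hence, a minimizer exists.

At the minimizer, set
$$C_v:=(G_u^{1/2}\otimes G_w^{1/2})A_v,\qquad \Pi_v^\delta:=C_v(C_v^*C_v+\delta\,\mathrm{Id})^{-1}C_v^*.$$
The singular value decomposition of $C_v$ gives
$$0\preceq\Pi_v^\delta\preceq\mathrm{Id},\qquad\operatorname{tr}\Pi_v^\delta\le R,\qquad\|(\mathrm{Id}-\Pi_v^\delta)C_v\|\le\sqrt\delta/2. \tag{3}$$

Replace $G_u$ by $G_u^{1/2}(\mathrm{Id}+sH)G_u^{1/2}$ for a Hermitian $H$, and differentiate at $s=0$. The derivative is
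$$\operatorname{tr}\Bigl(H\bigl(\operatorname{tr}_w\Pi_v^\delta+\operatorname{tr}_v\Pi_w^\delta+\theta_u(G_u-\mathrm{Id})\bigr)\Bigr).$$
It vanishes for every $H$, so
$$\operatorname{tr}_w\Pi_v^\delta+\operatorname{tr}_v\Pi_w^\delta=\theta_u(\mathrm{Id}-G_u).$$
Both terms on the left are positive semidefinite with trace at most $R$. We conclude that
$$G_u\preceq\mathrm{Id},\qquad\operatorname{tr}(\mathrm{Id}-G_u)\le2R/\theta_u,\qquad\operatorname{tr}_w\Pi_v^\delta\preceq\theta_u\,\mathrm{Id}. \tag{4}$$

By compactness, the operators $G_v$ and $\Pi_v^\delta$ converge along a sequence $\delta\to0$. Denote the limits by $G_v$ and $\Pi_v^0$. They still satisfy (4). By (3), $\Pi_v^0$ is positive semidefinite and fixes every vector of $(G_u^{1/2}\otimes G_w^{1/2})\mathcal A_v$. Therefore, $\Pi_v\preceq\Pi_v^0$, and the claim follows because partial traces preserve the order. ∎

### Proof of Theorem 3

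Set $E_v:=\mathbb C^{m_v}$, and let $\mathcal S\subset E_1\otimes E_2\otimes E_3$ be the space of tensors supported in $\Omega$. Suppose that the tensors of rank at most $R$ are Zariski dense in $\mathcal S$; in particular, $R\ge1$. It suffices to show that $R$ is at least the stated bound.

*Step 1: linearization.* Consider the polynomial map
$$\Phi:(a_r,b_r,c_r)_{r\in[R]}\mapsto\sum_ra_r\otimes b_r\otimes c_r.$$
Some irreducible component of $\Phi^{-1}(\mathcal S)$ maps dominantly to $\mathcal S$. A dominant morphism of irreducible complex varieties is smooth on a nonempty open set (Hartshorne, 1977, Lemma III.10.5), and its differential is surjective there. At such a point, the image of the differential of $\Phi$ contains $\mathcal S$. By the product rule,
$$\mathcal S\subset E_1\otimes\mathcal A_1+E_2\otimes\mathcal A_2+E_3\otimes\mathcal A_3, \tag{5}$$
with the factors placed in their modes. Here, $\mathcal A_1$, $\mathcal A_2$, and $\mathcal A_3$ are spanned by the $b_r\otimes c_r$, the $a_r\otimes c_r$, and the $a_r\otimes b_r$, respectively.

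*Step 2: scaling.* Apply Lemma 4 with $\theta_v:=12R/m_v$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$, and set
$$G:=G_1\otimes G_2\otimes G_3,\qquad\rho:=G^{1/2}\,\Pi_{\mathcal S}\,G^{1/2},\qquad T:=\widehat\Pi_1+\widehat\Pi_2+\widehat\Pi_3,$$
where a hat denotes tensoring with the identity on the remaining modes. Then $0\preceq\rho\preceq\mathrm{Id}$. By (5), the range of $\rho$ lies in the range of $T$.

The operators $\widehat G_v$ commute, so $G\succeq\mathrm{Id}-\sum_v(\mathrm{Id}-\widehat G_v)$. By the assumption on slices, tracing $\Pi_{\mathcal S}$ over the modes other than $v$ gives $(|\Omega|/m_v)\,\mathrm{Id}$. Hence,
$$\operatorname{tr}\rho\ \ge\ |\Omega|\Bigl(1-\sum_v\frac{\operatorname{tr}(\mathrm{Id}-G_v)}{m_v}\Bigr)\ \ge\ \frac{|\Omega|}2. \tag{6}$$

*Step 3: each summand captures little of $\rho$.* By the assumption on fibers, $\operatorname{tr}_v\Pi_{\mathcal S}\preceq\Delta\,\mathrm{Id}$. The operator $F_v:=(G_u\otimes G_w)^{1/2}\,\Pi_v\,(G_u\otimes G_w)^{1/2}$ is positive semidefinite with trace at most $R$. Since $G_v\preceq\mathrm{Id}$,
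$$\operatorname{tr}(\rho\,\widehat\Pi_v)=\operatorname{tr}\bigl(\Pi_{\mathcal S}(G_v\otimes F_v)\bigr)\le\operatorname{tr}\bigl((\operatorname{tr}_v\Pi_{\mathcal S})F_v\bigr)\le\Delta R. \tag{7}$$

*Step 4: the summands overlap little.* For $v\ne w$, the projections $\Pi_v$ and $\Pi_w$ share only the mode $u$. Lemma 4 gives
$$\operatorname{tr}(\widehat\Pi_v\widehat\Pi_w)=\operatorname{tr}\bigl((\operatorname{tr}_w\Pi_v)(\operatorname{tr}_v\Pi_w)\bigr)\le\theta_uR\le12R^2/m.$$
Let $\Pi$ be the orthogonal projection onto the range of $T$. Since $\operatorname{rank}T\le\sum_v\operatorname{rank}\widehat\Pi_v=\operatorname{tr}T$, we find
$$\operatorname{tr}\bigl((\Pi-T)^2\bigr)=\operatorname{rank}T-2\operatorname{tr}T+\operatorname{tr}(T^2)\le\sum_{v\ne w}\operatorname{tr}(\widehat\Pi_v\widehat\Pi_w)\le\frac{72R^2}m. \tag{8}$$

*Step 5: conclusion.* Every real $\lambda$ satisfies $1\le2\lambda+(1-\lambda)^2$. Applying this to the nonzero eigenvalues of $T$ yields $\Pi\preceq2T+(\Pi-T)^2$. Using (6), (7), (8), and $\rho\preceq\mathrm{Id}$, we obtain
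$$\frac{|\Omega|}2\le\operatorname{tr}\rho=\operatorname{tr}(\rho\,\Pi)\le2\operatorname{tr}(\rho T)+\operatorname{tr}\bigl((\Pi-T)^2\bigr)\le6\Delta R+\frac{72R^2}m.$$
One of the last two terms is at least $|\Omega|/4$. Thus, $R\ge|\Omega|/(24\Delta)$ or $R\ge\sqrt{|\Omega|m/288}\ge\sqrt{|\Omega|m}/24$. ∎

### Proof of Theorem 2

Set $q:=k-1$ and
$$\Omega:=\bigl\{\bigl((i,a),(j,b),(i,j)\bigr):\ i\in[M],\ j\in[N],\ a,b\in[q]\bigr\}.$$
The three modes have sizes $Mq$, $Nq$, and $MN$, and parallel slices contain equally many elements of $\Omega$. Moreover,
$$|\Omega|=q^2MN,\qquad\Delta=q,\qquad m=MN\min\Bigl\{1,\frac q{\max\{M,N\}}\Bigr\}.$$
With these values, the bound of Theorem 3 is the claimed one. Points with positive integer coordinates are Zariski dense, so some tensor with positive integer entries $K^{ij}_{ab}$ on $\Omega$ satisfies it.

We now realize this tensor by encodings. For each $(i,j,a,b)$, create $K^{ij}_{ab}$ inner indices $p$ with $I_{ip}=a$ and $J_{pj}=b$. Give the label $k$ to all other entries in column $p$ of $\boldsymbol I$ and row $p$ of $\boldsymbol J$. Setting all $x_{i,k}$ and $y_{j,k}$ to zero turns the resulting product into the chosen tensor. This substitution cannot increase the rank, and real rank is at least complex rank. ∎

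### Proofs of the Corollaries

Corollary 1 combines Proposition 1, Theorem 1 with $t=2$, and Theorem 2.

For Corollary 2, compute all monomials of degree at most $D$ in each dictionary. This takes at most $(M+N)\binom{k+D}D=o(MN)$ multiplications. Each $\mathfrak f[\boldsymbol x_i^\top\boldsymbol K^{ij}\boldsymbol y_j]$ is a bilinear form in the monomials of $\boldsymbol x_i$ and those of $\boldsymbol y_j$. Theorem 1 therefore applies with $\binom{k+D}D$ in place of $k$.

For Corollary 3, let $\omega(1,1,r)$ be the exponent of multiplying an $s\times s$ matrix by an $s\times s^r$ matrix. Lotti & Romani (1983) show that $\omega(1,1,r)-r\to1$ as $r\to\infty$. Fix an integer $r$ with $\omega(1,1,r)<r+1+\varepsilon/2$, and set $s:=2n^2$.

For large $n$, the algorithm of Theorem 1 consists of at most $s$ products and three fixed linear maps, each of size at most $s\times s$. Applying one such map to $s^r$ inputs is a matrix product that costs $O(s^{r+1+\varepsilon/2})$ operations. Dividing by $s^r$ gives $O(n^{2+\varepsilon})$ operations per choice of the dictionaries. ∎
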